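# The Number of Multipliers in the Dual of a Convex Problem with Two Nonlinear Residuals

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f:R^n\to R$, $r:R^n\to R^m$ and $g:R^n\to R^t$ be differentiable, and fix a norm on $R^m$. Our subject is the problem

(PC) minimize $F(x)=f(x)+\|r(x)\|$ subject to $g(x)\ge 0$,

in which $f$ and $\|r(\cdot)\|$ are convex and $g$ is concave. The components of $r$ need not be convex. Watson [16] gave a dual of Wolfe type for (PC), whose multiplier $v\in R^m$ must lie in $\partial\|r(y)\|$, a set that moves with the dual variable $y$. For affine $r$ he replaced this set by the fixed dual ball $\|v\|^*\le1$, and he showed by an example that the replacement can destroy weak duality when $r$ is nonlinear.

We ask what a dual with a fixed compact convex multiplier set costs if the Lagrangian may be redesigned. The Lagrangian need only represent $F$ on a ball, but it must remain differentiable in $x$, and concave and upper semicontinuous in $v$. We prove the following.

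* With only two residuals, both positive and $C^\infty$, and the $L_\infty$ norm, at least $3n/8-3$ multipliers can be necessary (Theorem 1).
* For every convex maximum of two functions with locally Lipschitz gradients, at most $3n/4+3$ multipliers are needed (Theorem 2).
* If $F$ is $\mu$-strongly convex and the functions $f+v^Tr$, $\|v\|^*\le1$, have $L$-Lipschitz gradients, the dual ball can be retained for any norm. The Lipschitz constant rises to at most $4L^2/\mu$ (Theorem 3).
* For large $L/\mu$ and $n\ge100$, the order $L^2/\mu$ cannot be improved, even with two residuals and up to $n/(200\log(L/\mu))$ multipliers (Theorem 4).

Existing duality results for convex compositions make further assumptions. Burke, Hoheisel and Nguyen [5] use convexity of the inner map with respect to a cone. Vielma [15] uses joint convexity of a perturbation function, which makes the ordinary Lagrangian convex in $x$. Lasserre [9] observes that when a convex set is described by nonconvex constraints, the optimality conditions can survive while the ordinary Lagrangian loses convexity. Smooth convex-concave representations are also the input to methods such as Nemirovski's [11]. The closest impossibility results that we know are those of Fawzi [8], Averkov [1] and Saunderson [14], who use neighborliness to exclude certain conic formulations. We use neighborliness too, but the obstruction in Theorem 1 is topological. We know of no earlier lower bound on the number of multipliers for (PC).

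Throughout, $|\cdot|$ is the Euclidean norm, $\Omega$ is an open ball in $R^n$, and $\nabla$ acts on the variable $x$. An affine function *supports* $F$ at $x$ if it is nowhere greater than $F$ and equals $F$ at $x$.

A *Lagrangian for $F$ on $\Omega$ with $k$ multipliers* is a function $\Phi:\Omega\times V\to R$, where $V\subset R^k$ is compact and convex, which is differentiable in $x$, is concave and upper semicontinuous in $v$, and satisfies

$$F(x)=\max_{v\in V}\Phi(x,v),\qquad x\in\Omega, \tag{1.1}$$

$$\Phi(y,v)+\nabla\Phi(y,v)^T(x-y)\le F(x),\qquad x,y\in\Omega,\ v\in V. \tag{1.2}$$

We call $\Phi$ *convex* if it is convex in $x$, in which case (1.2) follows from (1.1). We say that it has *curvature at most $\Lambda$* if every $\nabla\Phi(\cdot,v)$ is $\Lambda$-Lipschitz. The associated dual problem is

(D) maximize $\Phi(y,v)-\lambda^Tg(y)$ subject to $\nabla\Phi(y,v)=\sum_i\lambda_i\nabla g_i(y)$, $\ y\in\Omega$, $\ v\in V$, $\ \lambda\ge0$.

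Condition (1.2) says exactly that weak duality holds on $\Omega$ for every concave $g$. It is sufficient by the concavity of $g$. For necessity, take $\lambda=1$ and the single constraint $g(z)=\nabla\Phi(y,v)^T(z-x)$. Our lower bounds apply to all Lagrangians, and our upper bounds are attained by convex ones.

When $r$ is affine, $f+v^Tr$ is a Lagrangian with $m$ multipliers. For any convex $F$ with conjugate $F^*$, Fenchel's function $v^Tx-F^*(v)$, with $V=\operatorname{conv}\partial F(\bar\Omega)$, is a Lagrangian with $n$ multipliers.

**Example.** Watson's counterexample has $f=0$, $r=(x^2,x-x^2)$ and the $L_1$ norm. Here $F=\max\{x,2x^2-x\}$, so $vx+(1-v)(2x^2-x)$, $0\le v\le1$, is a convex Lagrangian. That example is therefore repaired with one multiplier.

## 2. A Lower Bound

We first show that every supporting function is accounted for by some multiplier.

**Lemma 1.** *Let $\Phi$ be a Lagrangian for a convex function $F$ on $\Omega$, and let $\ell$ support $F$ at a point of $\Omega$. Then $\Phi(\cdot,v)\ge\ell$ on $\Omega$ for some $v\in V$.*

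*Proof.* Suppose first that $F$ is differentiable at the point of support $x$. Choose $v$ with $\Phi(x,v)=F(x)$, so that $\nabla\Phi(x,v)=\nabla F(x)$. For $y\in\Omega$ put $q(t)=\Phi(x+t(y-x),v)-F(x)$. By (1.2), $q(t)\le tq'(t)$. Thus $q(t)/t$ is nondecreasing on $(0,1]$, and $q(1)\ge q'(0)$, as required.

The affine functions for which a suitable $v$ exists form a convex set, by concavity. This set is closed, by compactness and upper semicontinuity. Since $\partial F(x)$ is the closed convex hull of the limits of gradients at points tending to $x$ [12, Theorem 25.6], the general case follows. Q.E.D.

*Remark.* Suppose that $x\in\Omega$ is feasible, $\lambda\ge0$, $\lambda^Tg(x)=0$ and $\sum\lambda_i\nabla g_i(x)\in\partial F(x)$. These are the optimality conditions of [16]. Lemma 1 supplies a $v$ for which $(x,v,\lambda)$ solves (D) with value $F(x)$. Thus our definition also gives strong duality.

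We now describe a way of building convex functions from two smooth pieces. Let $I=\{1,\dots,N\}$ carry a reflexive symmetric relation $\sim$ and a nonempty relation $\to$, such that at most one of $i\sim j$, $i\to j$, $j\to i$ holds for any $i,j$. Fix an integer $s\ge1$. A *cell* is a nonempty set of at most $s$ indices, any two of which are related by $\sim$. For subsets of $I$, write $\sigma\to\tau$ if $i\to j$ for all $i\in\sigma$, $j\in\tau$. Let $\ell_1,\dots,\ell_N$ be affine functions on $R^n$ with $|\nabla\ell_i|\le1$.

Fix a $C^\infty$ function $\varphi$ which vanishes on $(-\infty,-1]$, has $\varphi''>0$ on $(-1,\infty)$, and has $\varphi'(0)=1$. For a cell $\sigma$ define

$$H_\sigma(x)=\min_{h\in R}\Big\{h+\sum_{i\in\sigma}\varphi(\ell_i(x)-h)\Big\}.$$

The minimizer is the unique solution of $\sum_\sigma\varphi'(\ell_i-h)=1$, and it satisfies $h\ge\max_\sigma\ell_i$. Hence $H_\sigma$ is convex and, by the implicit function theorem, $C^\infty$. Its gradient has norm at most $1$, and its Hessian has norm at most $s\max_{t\le0}\varphi''(t)$. Moreover

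$$\max_\sigma\ell_i\le H_\sigma\le\max_\sigma\ell_i+1. \tag{2.1}$$

Enlarging $\sigma$ cannot decrease $H_\sigma$. Deleting an index $i$ with $\ell_i(x)\le\max_{j\in\sigma}\ell_j(x)-1$ leaves $H_\sigma(x)$ unchanged.

**Lemma 2.** *Put $C=18(2s+1)$. There are positive $C^\infty$ functions $r_1,r_2$ on $R^n$, with Hessians bounded in operator norm by a constant depending only on $s$, such that:*

(i) *$F=\max\{r_1,r_2\}$ is convex, and $F\ge H_\sigma$ for every cell $\sigma$;*

(ii) *$F(x)=C$ whenever there are cells $\sigma\to\tau$ with*

$$H_\sigma(x)=H_\tau(x)=C,\qquad \ell_i(x)\le C/2\quad\text{for } i\notin\sigma\cup\tau. \tag{2.2}$$

*Proof.* Let $\bar\ell=\max_I\ell_i$, and let $G$ be the maximum of $H_\sigma$ over all cells. Then $G$ is convex and $\bar\ell\le G\le\bar\ell+1$. Call a subset of $I$ *admissible* if it lies in $\sigma\cup\tau$ for some cells $\sigma\to\tau$. Put

$$A(x)=\{i:\ell_i(x)\ge\bar\ell(x)-3\},\qquad U=\{x:A(x)\text{ is admissible}\}.$$

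Since $A(x')\subset A(x)$ for $x'$ near $x$, the set $U$ is open.

Let $x\in U$, with $A=A(x)\subset\sigma\cup\tau$ and $\sigma\to\tau$. If a cell $\sigma'$ attains $G(x)$, then $\max_{\sigma'}\ell_i\ge\bar\ell-1$ at $x$, so its indices outside $A$ may be deleted. What remains is a cell in $\sigma\cup\tau$, and therefore lies in $\sigma$ or in $\tau$. Thus $G(x)=\max\{H_\sigma(x),H_\tau(x)\}$.

Fix a $C^\infty$ function $\gamma$ with $\gamma(t)=0$ for $t\le0$, $\gamma(t)=t$ for $t\ge1$, and $0\le\gamma(t)\le t$ between. At the point $x$ define

$$p_1=H_\sigma+\gamma(H_\tau-H_\sigma),\qquad p_2=H_\tau+\gamma(H_\sigma-H_\tau).$$

Then $\max\{p_1,p_2\}=G$. To see that $p_1,p_2$ do not depend on the choice of $\sigma,\tau$, let $A'=\{i:\ell_i(x)\ge\bar\ell(x)-2\}$.

If $A'$ is a cell, it lies in just one of $\sigma,\tau$. Then (2.1) gives $|H_\sigma-H_\tau|\ge1$, and $p_1=p_2=G$. Otherwise $A'$ meets both cells, so that $H_\sigma=H_{\sigma\cap A}$ and $H_\tau=H_{\tau\cap A}$ at $x$. These two intersections are determined by $A$, because $\sigma\cap A$ consists of the $i\in A$ with $i\to j$ for some $j\in A$.

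One pair $\sigma,\tau$ serves throughout a neighborhood of $x$. Hence $p_1,p_2$ are $C^\infty$ on $U$, with first and second derivatives bounded in terms of $s$.

We next cover up the complement of $U$ with a smooth convex function. Let $Q_0$ be the maximum of $0$ and the averages $|J|^{-1}\sum_{i\in J}\ell_i$, taken over the inadmissible sets $J$ with at most $2s+1$ elements. Every inadmissible set contains such a $J$, so $Q_0\ge\bar\ell-3\ge G-4$ outside $U$.

The function $Q_0$ is convex and $1$-Lipschitz. Form its Moreau envelope $\min_z\{Q_0(z)+\frac12|x-z|^2\}$, convolve with a smooth probability density supported in a ball of radius $\frac12$ about the origin, and add $7$. This gives a convex $C^\infty$ function $Q$, with gradient and Hessian of norm at most $1$, such that

$$Q_0+6\le Q\le Q_0+8.$$

In particular $Q>0$ everywhere, and $Q\ge G+2$ outside $U$.

We join the functions by a smooth maximum, as in [2]. Let $\beta$ be a convex $C^\infty$ function equal to $|t|$ for $|t|\ge1$, and put $M(t,t')=\frac12(t+t'+\beta(t-t'))$. Then $M$ is convex and nondecreasing in each argument. Also $M\ge\max\{t,t'\}$, with equality when $|t-t'|\ge1$. Define

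$$r_j=M(p_j,Q)\ \text{ on }U,\qquad r_j=Q\ \text{ on }\{Q>G+1\}.$$

These open sets cover $R^n$, and the definitions agree on the overlap because $p_j\le G$. The $r_j$ are positive and have the stated regularity. Their maximum is $M(G,Q)$, which proves (i).

If (2.2) holds, then $C-1\le\bar\ell(x)\le C$, so $A(x)\subset\sigma\cup\tau$ and $G(x)=C$. Each inadmissible $J$ contains an index outside $\sigma\cup\tau$. Thus $Q_0(x)\le C-C/(4s+2)=C-9$ and $Q(x)\le C-1$, which proves (ii). Q.E.D.

Let $X$ be the compact set of probability vectors on $I$ whose supports are cells. For $a,b\in X$, write $a\to b$ if $\operatorname{supp}a\to\operatorname{supp}b$. The next lemma is a directed form of the generalized van Kampen–Flores theorem. The device of appending a distance function is taken from Blagojević, Frick and Ziegler [4]. We use two standard facts, with $\omega=e^{2\pi i/3}$.

* An equivariant continuous map between finite free $Z_3$-cell complexes is equivariantly homotopic to one that carries each skeleton into the skeleton of the same dimension [6, Chapter II].
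* A continuous map $\psi$ from the unit sphere of $\mathbb C^{q+1}$ to $\mathbb C^q$ with $\psi(\omega z)=\omega\psi(z)$ has a zero [7].

**Lemma 3.** *For $s\ge2$, the set $I$ and its relations can be chosen so that:*

(i) *for every $a\in X$ there is $b\in X$ with $a\to b$;*

(ii) *if $k<3(s-1)/2$ and $B:X\to R^k$ is continuous, then $B(a)=B(b)$ for some $a\to b$.*

*Proof.* It suffices to treat the largest such $k$, for which $2k+3\le3s-1$. Let $S$ be the unit sphere of $\mathbb C^{k+2}$. Under multiplication by $\omega$ it is a free $Z_3$-complex of dimension $2k+3$. Cover $S$ by open balls of radius $\varepsilon=1/10$ with centers $z_1,\dots,z_N\in S$, and define

$$i\sim j\iff|z_j-z_i|<2\varepsilon,\qquad i\to j\iff|z_j-\omega z_i|<3\varepsilon.$$

On $S$ we have $|z-\omega z|=|z-\omega^2z|=\sqrt3>6\varepsilon$, so the relations are exclusive as required. Given a cell $\sigma$, take $i\in\sigma$ and $j$ with $|z_j-\omega z_i|<\varepsilon$. Then $\sigma\to\{j\}$, which proves (i).

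Write $\Delta(\sigma)$ for the simplex of probability vectors supported in $\sigma$. Let $T$ be the union of the products $\Delta(\sigma_0)\times\Delta(\sigma_1)\times\Delta(\sigma_2)$ for which $\sigma_0\to\sigma_1\to\sigma_2\to\sigma_0$. Here each $\sigma_j$ is a nonempty set of indices pairwise related by $\sim$, with no restriction on its size. The cyclic shift of the factors makes $T$ a free $Z_3$-complex.

A partition of unity subordinate to the balls is a map $\pi:S\to\Delta(I)$, and $z\mapsto(\pi(z),\pi(\omega z),\pi(\omega^2z))$ maps $S$ equivariantly to $T$. There is therefore an equivariant map $z\mapsto(a_0(z),a_1(z),a_2(z))$ into the $(2k+3)$-skeleton of $T$. The three supports have total size at most $2k+6\le3s+2$. Hence for each $z$, at least one $a_j(z)$ belongs to $X$.

Extend $B$ continuously to $\Delta(I)$, and put

$$\tilde B(a)=(B(a),\operatorname{dist}(a,X)),\qquad \psi(z)=\sum_{j=0}^2\omega^{-j}\tilde B(a_j(z))\in\mathbb C^{k+1}.$$

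Then $\psi(\omega z)=\omega\psi(z)$, so $\psi$ vanishes at some $z$. The three vectors $\tilde B(a_j(z))$ are real, so they must be equal. Their last coordinate is therefore zero. Thus $a_0(z),a_1(z)\in X$, and these points prove (ii). Q.E.D.

**Theorem 1.** *For every $n\ge9$ there is a $C^\infty$ map $r:R^n\to R^2$ with positive components such that $F=\|r\|_\infty$ is convex, and every Lagrangian for $F$ on the unit ball has at least $3n/8-3$ multipliers.*

*Proof.* By a change of scale, it is enough to obtain the conclusion on some ball. Let $s=\lfloor(n-1)/4\rfloor$ and take $I$ from Lemma 3. Regard $x\in R^n$ as the coefficient vector of a polynomial $P_x$ of degree less than $n$. Put $\ell_i(x)=cP_x(i)$, where $c>0$ is small enough that all $|\nabla\ell_i|\le1$. Let $r$ be given by Lemma 2.

Let $\alpha:[0,1]\to[-1,0]$ be the inverse of $\varphi'$ on $[-1,0]$. The conjugate $\varphi^*(t)=t\alpha(t)-\varphi(\alpha(t))$ is continuous on $[0,1]$ and vanishes at $0$. For $a\in X$ with support $\sigma$, define the affine function

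$$\ell_a=\sum_i\big(a_i\ell_i-\varphi^*(a_i)\big).$$

It depends continuously on $a$, and Fenchel's inequality gives $\ell_a\le H_\sigma\le F$. Direct substitution shows that $\ell_a(x)=H_\sigma(x)=C$ if

$$\ell_i(x)=C+\alpha(a_i)-\sum_{j\in\sigma}\varphi(\alpha(a_j)),\qquad i\in\sigma. \tag{2.3}$$

Let $a\to b$, with supports $\sigma,\tau$. By Lagrange interpolation we can satisfy (2.3) together with the corresponding equations for $b$. Now subtract from the interpolating polynomial a large multiple of $\prod_{i\in\sigma\cup\tau}(t-i)^2$, which has degree at most $4s<n$. We obtain a point $x(a,b)$ that also satisfies (2.2). Both $\ell_a$ and $\ell_b$ support $F$ there. Their gradients differ, since a polynomial of degree less than $n$ can equal $1$ on $\sigma$ and $0$ on $\tau$. The interpolated values are bounded and there are finitely many cells, so all the points $x(a,b)$ can be chosen in one ball $\Omega$.

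Suppose that $\Phi$ is a Lagrangian on $\Omega$ with $k<3(s-1)/2$ multipliers. By Lemmas 3(i) and 1, each $a\in X$ has a multiplier $v(a)\in V$ with $\Phi(\cdot,v(a))\ge\ell_a$. Given $\delta>0$, combine finitely many of these multipliers by a sufficiently fine partition of unity on $X$. By concavity, this gives a continuous map $B:X\to V$ with

$$\Phi(\cdot,B(a))\ge\ell_a-\delta\quad\text{on }\Omega,\qquad a\in X.$$

Lemma 3(ii) now provides $a\to b$ and $v\in V$ such that $\Phi(\cdot,v)\ge\max\{\ell_a,\ell_b\}-\delta$.

The set of pairs $a\to b$ is compact. Letting $\delta\to0$ along a subsequence and using upper semicontinuity, we obtain $a\to b$ and $v\in V$ with

$$\max\{\ell_a,\ell_b\}\le\Phi(\cdot,v)\le F\quad\text{on }\Omega.$$

At $x(a,b)$ we have $\ell_a=\ell_b=F$, so $\Phi(\cdot,v)$ is not differentiable there. This contradiction shows that $k\ge3(s-1)/2\ge3n/8-3$. Q.E.D.

*Remark.* The same $F$ is the $L_1$ norm of $\frac12(r_1+r_2,r_1-r_2)$. The theorem also excludes reformulations. If $F=\tilde f+\|\tilde r\|$ for any norm and any differentiable $\tilde f,\tilde r$, and the dual with $\|v\|^*\le1$ satisfies weak duality for every affine constraint, then $\tilde r$ has at least $3n/8-3$ components.

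## 3. An Upper Bound

In this section $F=\max\{p_1,p_2\}$ is convex on $R^n$, and $p_1,p_2$ have locally Lipschitz gradients. With $p_j=f+r_j$, this covers (PC) for such data when there are two nonnegative residuals and the norm is $L_\infty$. Call $j$ *active* at $x$ if $p_j(x)=F(x)$. Then $\partial F(x)$ is the convex hull of the active gradients. Fix a ball $\Omega$, and let

$$\Gamma=\{(\nabla p_1(x),\nabla p_2(x)):x\in\bar\Omega,\ p_1(x)=p_2(x),\ \nabla p_1(x)\ne\nabla p_2(x)\}.$$

We regard $\Gamma$ as the set of arcs of a directed graph on $R^n$. The obstruction in Section 2 came from directed triangles, and a count of such triangles produces the factor $3/4$ below. The general position argument is of the kind used by Sauer, Yorke and Casdagli [13].

**Lemma 4.** *Let $k_0=\lfloor3(n-1)/4\rfloor+1$. There is a polynomial map $B_0:R^n\to R^{k_0}$ which is not constant on the vertices of any walk of three arcs in $\Gamma$.*

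*Proof.* We first show that $(\xi,\eta)$ and $(\eta,\xi)$ cannot both belong to $\Gamma$. Suppose that they arise from $x$ and $x'$. Then $\xi,\eta$ are subgradients at every point $y$ of the segment $[x,x']$, and $F$ is affine on that segment. A function supporting $F$ at an interior point of the segment therefore supports it at $x$ too. Hence $\partial F(y)=[\xi,\eta]$, and $\nabla p_1(y)\in\{\xi,\eta\}$ all along the segment. This contradicts the continuity of $\nabla p_1$. Consequently a walk of three arcs either is a triangle or has four distinct vertices.

Fix $\varepsilon>0$, and let $\Gamma_\varepsilon$ consist of the arcs with $|\xi-\eta|\ge\varepsilon$. It is a Lipschitz image of a compact subset of a $C^1$ hypersurface. Divide $R^n$ into cubes of side $\delta$, and join one cube to another when their product meets $\Gamma_\varepsilon$. The resulting directed graph has $e=O(\delta^{1-n})$ arcs. A walk of three arcs is determined by its first and last arcs, so there are at most $e^2$ such walks. If $W$ is the adjacency matrix, the number of closed ones is $\operatorname{tr}W^3\le\|W\|_{\rm Frob}^3=e^{3/2}$.

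Choose $B_0$ of degree at most three, with independent standard Gaussian coefficients. For $j=3,4$, consider the walks of three arcs in $\Gamma_\varepsilon$ that have exactly $j$ distinct vertices, at mutual distances at least $\varepsilon$. Cubic polynomials interpolate arbitrary data at four distinct points. By compactness, the $j-1$ successive differences of $B_0$ at these vertices therefore have a joint density bounded uniformly over the walks.

In each walk of cubes containing such a walk, fix one representative. Suppose that the coefficients of $B_0$ are bounded by $R$, and that $B_0$ is constant on one of the walks under consideration. Then its differences on the corresponding representative are $O(\delta)$. Summing over the representatives, this event has probability

$$O\big(\delta^{\,2k_0-3(n-1)/2}\big)\quad(j=3),\qquad O\big(\delta^{\,3k_0-2(n-1)}\big)\quad(j=4).$$

Both exponents are positive and $\delta$ is arbitrary, so the probability is zero. A countable union over $R\to\infty$ and $\varepsilon\to0$ completes the proof. Q.E.D.

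**Lemma 5.** *There is a continuous map $B:R^n\to R^{k_0+2}$ with $B(\xi)\ne B(\eta)$ for every $(\xi,\eta)\in\Gamma$.*

*Proof.* Let $\Gamma'$ consist of the arcs with $B_0(\xi)=B_0(\eta)$. It contains no walk of three arcs. Thus for any compact $K\subset\Gamma'$ there is $c>0$ such that any three arcs $(\xi_i,\eta_i)$ in $K$ satisfy $|\eta_1-\xi_2|+|\eta_2-\xi_3|\ge c$. Define

$$h(\zeta)=\sup\Big\{l-\frac2c\sum_{i=1}^l|\eta_i-\xi_{i+1}|\Big\},$$

where the supremum is over $l\ge0$ and $(\xi_1,\eta_1),\dots,(\xi_l,\eta_l)\in K$, with $\xi_{l+1}=\zeta$. Grouping the first $l-1$ terms of the sum in pairs shows that $0\le h\le2$. The function $h$ is Lipschitz. Appending an arc to the sequence shows that $h(\eta)\ge h(\xi)+1$ for $(\xi,\eta)\in K$.

To handle arbitrarily short arcs, choose $\varepsilon_0>\varepsilon_1>\cdots\to0$, with $\varepsilon_0$ exceeding all lengths $|\xi-\eta|$ in $\Gamma$. Let $K_j$ be the compact set of arcs in $\Gamma'$ with length in $[\varepsilon_{j+1},\varepsilon_j]$. Let $h_j$ be the function just constructed for $K_j$, and $c_j$ its Lipschitz constant. Since $c_0,\dots,c_{j-2}$ depend only on $\varepsilon_0,\dots,\varepsilon_{j-1}$, we can make the choices successively so that

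$$\varepsilon_j(c_0+\dots+c_{j-2})\le\tfrac12\,3^{-j},\qquad j\ge2.$$

Put $B_1=\sum_{j\text{ odd}}3^{-j}h_j$ and $B_2=\sum_{j\text{ even}}3^{-j}h_j$. Along an arc of $K_j$, consider the sum that contains $h_j$. That term increases by at least $3^{-j}$. The earlier terms change by at most $\frac12 3^{-j}$ in total, and the later ones by at most $\frac14 3^{-j}$. Hence $B=(B_0,B_1,B_2)$ has the required property. Q.E.D.

**Theorem 2.** *Let $F=\max\{p_1,p_2\}$ be convex on $R^n$, where $p_1,p_2$ have locally Lipschitz gradients. On every ball, $F$ has a convex Lagrangian with $\lfloor3(n-1)/4\rfloor+3$ multipliers.*

*Proof.* Take $B$ from Lemma 5 and put $k=k_0+2$. Identify an affine function with its coefficient vector in $R^{n+1}$. Let $E_x$ be the set of tangent affine functions of the active $p_j$ at $x$. It has one or two elements, each supporting $F$. The union $E$ of the $E_x$ over $x\in\bar\Omega$ is compact. We shall need the implication

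$$\ell\in E,\quad y\in\bar\Omega,\quad \ell(y)=F(y)\quad\Longrightarrow\quad\ell\in E_y. \tag{3.1}$$

Certainly $\ell\in\operatorname{conv}E_y$. Suppose that $\ell\in E_x$ is a proper convex combination of two distinct elements of $E_y$. Both must then support $F$ at $x$. This is impossible, since $\nabla\ell$ is an extreme point of $\partial F(x)$.

Let $Z$ be the compact convex hull of the points $(\ell,B(\nabla\ell))$, $\ell\in E$, and let $V$ be its projection on $R^k$. Using normalized measure on the unit sphere of $R^{n+1+k}$, define

$$\rho(w)=\int_{|u|=1}\Big(u^Tw-\max_{z\in Z}u^Tz\Big)_+^2\,du.$$

This function is convex, grows quadratically, and satisfies $0\le\rho(w)\le\operatorname{dist}(w,Z)^2$. If a nondegenerate segment is not contained in $Z$, then $\rho$ is not affine on it. Indeed, some interior point of the segment lies outside $Z$. A set of directions $u$ of positive measure strictly separates that point from $Z$ without being orthogonal to the segment. For these $u$ the convex integrand is not affine on the segment.

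For $x\in R^n$ and $v\in R^k$, set

$$\Phi(x,v)=\max\{\ell(x)-\rho(\ell,v):\ \ell\text{ affine},\ \ell\le F\text{ on }\bar\Omega\}. \tag{3.2}$$

The maximum is attained, within a compact set when $(x,v)$ is bounded. The function $\Phi$ is convex in $x$. It is finite and concave, hence continuous, in $v$. On $\bar\Omega$ we have $\Phi(x,v)\le F(x)$, with equality for $v=B(\nabla\ell)$, $\ell\in E_x$. By Danskin's formula for the directional derivative of a maximum, differentiability in $x$ will follow if the maximizer in (3.2) is unique.

Suppose that $\ell'\ne\ell''$ are maximizers. Then so is their midpoint $\ell$, and $\rho$ is affine between $(\ell',v)$ and $(\ell'',v)$. This segment therefore lies in $Z$. If $\ell<F$ throughout $\bar\Omega$, adding a small constant $t>0$ to $\ell$ increases the objective by at least $t-t^2$, which is impossible. Thus $\ell(y)=F(y)$ for some $y\in\bar\Omega$, and hence $\ell'(y)=\ell''(y)=F(y)$.

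By (3.1), both $(\ell',v)$ and $(\ell'',v)$ are convex combinations of the generators of $Z$ that come from $E_y$. If $E_y$ has one element, then $\ell'=\ell''$. If it has two, their gradients form an arc of $\Gamma$ and have different images under $B$. The vector $v$ then determines the weights, and again $\ell'=\ell''$. This contradiction proves uniqueness. Q.E.D.

*Remark.* For the class considered in this section, Theorems 1 and 2 place the worst-case number of multipliers between $3n/8-3$ and $3n/4+3$. We have not determined the asymptotic constant.

## 4. Strongly Convex Problems

We return to an arbitrary norm on $R^m$. Write $p_v=f+v^Tr$, and suppose that, for some $0<\mu\le L$,

$$F-\tfrac12\mu|x|^2\text{ is convex},\qquad \nabla p_v\text{ is }L\text{-Lipschitz on }R^n\text{ whenever }\|v\|^*\le1. \tag{4.1}$$

The multiplier set of Watson's affine case can now be kept. The construction combines a regularization in the manner of Lasry and Lions [10] with a convex envelope, as used for extension problems by Azagra, Le Gruyer and Mudarra [3].

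**Theorem 3.** *Under* (4.1), *$F$ has a convex Lagrangian on all of $R^n$, with $V=\{v:\|v\|^*\le1\}$ and curvature at most $2L+2L^2/\mu$.*

*Proof.* Put $K=L+2L^2/\mu$ and

$$\psi(x,v)=\inf_z\Big\{F(z)+p_v(x)-p_v(z)+\tfrac12K|x-z|^2\Big\}.$$

Taking $z=x$ gives $\psi(x,v)\le F(x)$. Fix $y$ and let $\xi=\nabla p_v(y)$. By (4.1),

$$p_v(x)-p_v(z)\ge\xi^T(x-z)-L|z-y|\,|x-z|-\tfrac12L|x-z|^2.$$

Completing the square in $|x-z|$, we obtain

$$\psi(x,v)\ge\xi^Tx+\inf_z\Big\{F(z)-\xi^Tz-\tfrac14\mu|z-y|^2\Big\}. \tag{4.2}$$

The infimum is finite by strong convexity. If $p_v(y)=F(y)$, then $\xi\in\partial F(y)$ because $p_v\le F$, and the infimum equals $F(y)-\xi^Ty$.

Let $\Phi(\cdot,v)$ be the convex envelope of $\psi(\cdot,v)$, that is,

$$\Phi(x,v)=\inf\Big\{\sum t_i\psi(x+h_i,v):\ t_i\ge0,\ \sum t_i=1,\ \sum t_ih_i=0\Big\}.$$

It lies between the affine function in (4.2) and $F$, so it is finite and satisfies (1.1). It is an infimum of functions affine in $v$, so it is concave and upper semicontinuous in $v$. Each of those functions becomes concave in $x$ when $\frac12(K+L)|x|^2$ is subtracted, and hence so does $\Phi$. A finite convex function with this property is differentiable, with $(K+L)$-Lipschitz gradient. Q.E.D.

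The condition number $L/\mu$ has been squared. Our last result shows that this loss cannot be avoided, even with many additional multipliers.

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $n\ge100$ and $\kappa=L/\mu\ge\kappa_0$. There is a $C^\infty$ map $r:R^n\to R^2$, with $\|r\|_\infty$ convex, such that $F=\frac12\mu|x|^2+\|r\|_\infty$ satisfies* (4.1), *and any Lagrangian for $F$ on the unit ball with $k\le n/(200\log\kappa)$ multipliers and curvature at most $\Lambda$ has*

$$\Lambda\ge cL^2/\mu.$$

*Proof.* Let $N=\lfloor e^{n/100}\rfloor$, so that $N\ge2$ and $N\ge e^{n/200}\ge\kappa^k$. There are unit vectors $\xi_1,\dots,\xi_N$ with $|\xi_i^T\xi_j|\le1/5$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail this requirement with probability at most $N(N-1)e^{-n/50}<1$.

Apply Lemma 2 with $s=1$, taking $\sim$ to be equality, $\to$ to be $<$, and $\ell_i=\xi_i^Tx-\varphi(0)$. Then $C=54$ and $H_{\{i\}}=\xi_i^Tx$. We obtain a convex function $F_0=\|r\|_\infty$ whose residuals have Hessians bounded by an absolute constant $L_0\ge1$. For $i\ne j$, the point

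$$x_{ij}=C(\xi_i+\xi_j)/(1+\xi_i^T\xi_j)$$

satisfies (2.2) and has $|x_{ij}|<86$. Thus both $\xi_i^Tx$ and $\xi_j^Tx$ support $F_0$ at $x_{ij}$.

Multiplying the objective by a constant, we may assume that $L=2L_0$, so that $\mu=2L_0/\kappa$. The change from $F(x)$ to $R^{-2}F(Rx)$ preserves $L$, $\mu$ and curvature, so we may work on the ball $\Omega$ of radius $R=100$ about the origin. For $\kappa\ge2$, the function $F=F_0+\frac12\mu|x|^2$ satisfies (4.1).

For each $i$, add to $\xi_i^Tx$ the tangent of $\frac12\mu|x|^2$ at one of the points $x_{ij}$. The sum supports $F$, so Lemma 1 gives $v_i\in V$ with

$$\Phi(x,v_i)\ge\xi_i^Tx-\tfrac32\mu R^2,\qquad x\in\Omega.$$

Let $P=\operatorname{conv}\{v_1,\dots,v_N\}$ and $\theta=2/\kappa$. The $N$ sets $(1-\theta)v_i+\theta P$ lie in $P$. In the affine hull of $P$, each has at least the fraction $\theta^k$ of the volume of $P$. Since $N\theta^k>1$, two of them, with indices $i\ne j$, have a common point $v$. Concavity gives

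$$\Phi(x,v)\ge\max\{\xi_i^Tx,\xi_j^Tx\}-2\theta R-\tfrac32\mu R^2,\qquad x\in\Omega.$$

On the other hand, $\Phi(x_{ij},v)\le F(x_{ij})\le C+\frac12\mu R^2$.

Put $\delta=2\theta R+2\mu R^2=c_1/\kappa$, where $c_1=4R+4L_0R^2$. Let $u$ be the unit vector in the direction of $\xi_i-\xi_j$. Since $|\xi_i-\xi_j|\ge1$, for $0<t\le1$ we have

$$\Lambda t^2\ge\Phi(x_{ij}+tu,v)+\Phi(x_{ij}-tu,v)-2\Phi(x_{ij},v)\ge t-2\delta.$$

Take $\kappa_0=4c_1$ and $t=4\delta$. Then

$$\Lambda\ge\frac1{8\delta}=\frac{\kappa}{8c_1}=\frac1{16c_1L_0}\,\frac{L^2}{\mu}.$$

Q.E.D.

*Remark.* These theorems concern the existence of dual formulations. We do not claim that the Lagrangians of Theorems 2 and 3 are cheap to evaluate, and Theorems 1 and 4 do not restrict algorithms that work directly with (PC).
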